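# Second Derivatives in Concave Dynamic Programming without Strong Concavity

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the second derivative of the value function of a discounted concave program whose return may have a singular Hessian. If the technology is compact and the return is real analytic, the value function is twice differentiable at every state whose optimal paths all stay away from the boundary. The same holds for smooth returns of finite type. The Hessian is the least solution of the associated Riccati equation, which in general is not the value of the quadratic approximation. Examples show that this second derivative can be discontinuous for a polynomial return, and can fail to exist for a strictly concave $C^\infty$ return. For unconstrained programs with a concave polynomial return that is bounded above, the value function is twice differentiable everywhere, and every negative semidefinite fixed point of the quadratic Bellman operator occurs as such a Hessian.

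**Keywords**: dynamic programming, value function, policy function, Riccati equation, quadratic approximation.

## 1 Introduction

Consider the problem

$$v(x_0)=\max\sum_{t=0}^{\infty}\beta^t u(x_t,x_{t+1})\qquad\text{s.t. }(x_t,x_{t+1})\in\Omega,\quad x_0\text{ given}.\tag{1}$$

Here $\beta\in(0,1)$, and the sets $X\subset\mathbb R^n$ and $\Omega\subset X\times X$ are compact and convex. Every $x\in X$ has a feasible successor, and $u$ is continuous and concave on $\Omega$.

For a differentiable return, interiority of optimal choices gives $v$ a first derivative (BENVENISTE AND SCHEINKMAN [3]). The second derivative, on which comparative dynamics and local stability depend, is harder to obtain. SANTOS [17] proved that $v$ is $C^2$ and the policy is $C^1$ when $u$ is $C^2$ and strongly concave and optimal paths are interior. ARAUJO [2] treated increasing policies and showed that a third derivative may not exist. MONTRUCCHIO [14] approached the question through a contraction property in the Thompson metric.

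A new obstacle appears when $D^2u$ is singular. MONTRUCCHIO AND UBERTI [15] studied quadratic returns with a negative semidefinite matrix

$$Q=\begin{bmatrix}A&B\\B^\top&C\end{bmatrix}.$$

The Bellman operator then acts on negative semidefinite matrices by

$$TH=A-B(C+\beta H)^+B^\top.\tag{2}$$

They observed that $T$ can have several fixed points, the greatest of which gives the value of the quadratic program. So differentiating the Bellman equation of (1) twice no longer determines even a candidate for $D^2v$. Three questions arise.

1. Does $v$ have a second derivative when no curvature is required of $u$?
2. If so, which solution of (2), or of its nonstationary version, is the Hessian? When does the quadratic approximation give the right one?
3. Do the other fixed points of $T$ have a meaning for nonlinear programs?

For interior paths, the answer to the first question is yes for analytic returns and no for $C^\infty$ returns. In the analytic case the Hessian is the *least* solution. It need not be continuous, so no theorem that concludes $v\in C^2$ can cover this class. Finally, when the state is unconstrained, every fixed point of $T$ is the Hessian of the value function for some quartic perturbation of the quadratic return.

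Several earlier ideas are relevant. The distinction between the extreme solutions of a Riccati equation is classical in linear-quadratic control (WILLEMS [21], TRENTELMAN ET ALII [20]; see BERTSEKAS [4] for nonlinear Bellman equations). Economists commonly select a solution by imposing square summability on the quadratic model (HANSEN AND SARGENT [11]). Here the selection is derived from the nonlinear problem.

The finite-dimensional counterpart of the first question concerns the smoothness of shadows of convex bodies, studied by KISELMAN [12], SEDYKH [19], BOGAEVSKY [5] and ANCONA [1]. Discontinuous second derivatives already occur there, and we claim no novelty for finite horizons. KRAMKOV AND SÎRBU [13] expressed the second derivative of an investment value function through an $L^2$ closure of bounded variations, assuming relative risk aversion bounded above and away from zero. We use a closure of the same kind, with no lower bound on curvature.

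The main difficulty is that a change of size $\varepsilon$ in the initial state need not move the optimal path by $O(\varepsilon)$. We therefore never estimate the displacement of the path. We bound its second variation by the true loss of value, using the argument behind Bernstein inequalities for analytic families (FRANÇOISE AND YOMDIN [8]), and then pass to a weak limit.

Section 2 states the results for (1). Section 3 treats unconstrained polynomial programs, uncertainty and continuous time. All proofs are in Section 4.

## 2 Results

### 2.1 Notation

$Sym_-(n)$ is the cone of symmetric negative semidefinite matrices, with the usual order. $A^+$ is the pseudoinverse of $A$, and $|\cdot|$ is the Euclidean norm. In the proofs, $c$ denotes a positive constant that may change from line to line.

A function $v$ is *twice differentiable* at $x$, with Hessian $H$, if

$$v(x+h)=v(x)+Dv(x)h+\tfrac12h^\top Hh+o(|h|^2).$$

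If $v$ is concave, this implies

$$p=Dv(x)+Hh+o(|h|)\quad\text{uniformly in }p\in\partial v(x+h).\tag{3}$$

To see this, apply the supergradient inequality between $x+h$ and $x+h+\eta|h|e$ with $|e|=1$, let $h\to0$, and then let $\eta\downarrow0$.

We say that $u$ is of *finite type* on a set $K$ if there is an even $m\ge2$ such that $u$ is $C^m$ near $K$ and, for all $w\in K$ and $e\neq0$, some derivative of $s\mapsto u(w+se)$ at $0$ of order between $2$ and $m$ is nonzero. The case $m=2$ is strong concavity. A $C^\infty$ function is of finite type on a compact set unless some line touches its graph there to infinite order.

Given an optimal path $(\bar x_t)$, put $w_t=(\bar x_t,\bar x_{t+1})$ and let $K$ be the closure of $\{w_t\}$. Let $Q_t=D^2u(w_t)$, with blocks $A_t,B_t,C_t$. For a sequence $\xi=(\xi_t)$ in $\mathbb R^n$, write

$$z_t=(\xi_t,\xi_{t+1}),\qquad J(\xi)=\sum_{t\ge0}\beta^tz_t^\top Q_tz_t.$$

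When $Q_t=Q$ for all $t$, we denote by $H^*$ the value matrix of the quadratic program in [15]. Thus $h^\top H^*h$ is the supremum of $J$ over all sequences with $\xi_0=h$. The subspace $N_Q$ of [15] consists of the initial points of sequences with $z_t\in\ker Q$ for every $t$.

### 2.2 Main results: compact technology

We use the following interiority assumption at the initial state $\bar x_0$.

**(I)** Along every optimal path from $\bar x_0$, the pairs $(x_t,x_{t+1})$ stay at a positive distance from the boundary of $\Omega$.

**Theorem 1.** *Assume (I), fix an optimal path from $\bar x_0$, and suppose that one of the following holds:*

- **(a)** *$u$ is real analytic on the interior of $\Omega$;*
- **(b)** *$u$ is of finite type on $K$;*
- **(c)** *$u$ is $C^4$ near $K$, the optimal path is unique, and the nonzero eigenvalues of the matrices $Q_t$ are bounded away from zero.*

*Then:*

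**i)** *the optimal path from $\bar x_0$ is unique, $v$ is twice differentiable at every $\bar x_t$, and*

$$h^\top D^2v(\bar x_0)h=\sup\{J(\xi):\ \xi_0=h,\ \xi\text{ bounded}\};\tag{4}$$

**ii)** *the sequence $H_t=D^2v(\bar x_t)$ is the least solution in $Sym_-(n)$ of*

$$H_t=A_t-B_t(C_t+\beta H_{t+1})^+B_t^\top;\tag{5}$$

**iii)** *if $C_0+\beta H_1$ is nonsingular, in particular if $C_0$ is negative definite, then the optimal choices $y$ at $\bar x_0+h$ satisfy*

$$y=\bar x_1-(C_0+\beta H_1)^{-1}B_0^\top h+o(|h|).$$

Case (a) does not require strict concavity, and no case restricts the discount factor or requires the path to converge.

It is not enough that one optimal path be interior. Take $X=[-1,1]^3$, $\Omega=X\times X$ and $u=-x_1^2/(2+y_3)-x_2^2/(2-y_3)$. The zero path is optimal. The value function is homogeneous of degree two and equals $-(|x_1|+|x_2|)^2/4$ when $1/3\le|x_1/x_2|\le3$. It is not quadratic, so it is not twice differentiable at $0$.

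The eigenvalue condition in (c) is automatic at steady states and cycles. This settles the second question at a steady state.

**Theorem 2.** *Let $(\bar x,\bar x)$ be interior to $\Omega$, let $u$ be $C^4$ near it with Hessian $Q$, and suppose that the constant path is the only optimal path from $\bar x$. Then $D^2v(\bar x)$ exists and is the least fixed point $H_*$ of $T$ in $Sym_-(n)$. The following are equivalent:*

**i)** *$D^2v(\bar x)=H^*$;*

**ii)** *$T$ has only one fixed point in $Sym_-(n)$;*

**iii)** *the rank of $\begin{bmatrix}A+\lambda B\\B^\top+\lambda C\end{bmatrix}$ is constant on $\{\lambda\in\mathbb C:|\lambda|>\beta^{-1/2}\}$.*

*If $C+\beta H_*$ is nonsingular, the derivative of the policy at $\bar x$ has spectral radius at most $\beta^{-1/2}$.*

The equivalence of (ii) and (iii) is a form of the familiar condition on the zeros of a linear system [20]. What is new is the identification of $D^2v(\bar x)$.

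For an illustration, take the scalar return $-\frac12(x-cy)^2$ of [15], with $0<c<\beta$. On the whole line the value is zero, and the policy $y=x/c$ is explosive. On any compact interval around $0$, however long, Theorems 1 and 2 give $v''(0)=-(1-c^2/\beta)$ and a policy slope $c/\beta<1$. The second fixed point found in [15] is the true Hessian, and the steady state is stable.

The next theorem shows that the conclusion of Theorem 1 cannot be raised to $C^2$, and that analyticity cannot be weakened to $C^\infty$.

**Theorem 3.** *For suitable discount factors there are two problems of the form (1) in which $\Omega=X\times X$, $u$ is strictly concave, $D_{22}u$ is everywhere negative definite, and all optimal choices lie in one compact subset of the interior of $X$, such that:*

**i)** *in the first, $n=2$ and $u$ is a polynomial. At every interior state $v$ is twice differentiable and the policy $g$ is differentiable, but neither $D^2v$ nor $Dg$ is continuous;*

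**ii)** *in the second, $n=4$ and $u$ is $C^\infty$. At some interior state $v$ is not twice differentiable and $g$ is not differentiable.*

## 3 Other classes of programs

We first remove the constraints, as in [15]. For polynomial returns, no hypothesis on the optimal paths is needed.

**Theorem 4.** *Let $u$ be a concave polynomial on $\mathbb R^{2n}$ that is bounded above, and consider (1) with $\Omega=\mathbb R^{2n}$.*

**i)** *Optimal paths exist, and $v$ is twice differentiable at every point. Formula (4) holds along any optimal path if the bounded sequences are replaced by those with $\sum\beta^tu(\xi_t,\xi_{t+1})>-\infty$.*

**ii)** *Let $Q\in Sym_-(2n)$, and let $\hat H\in Sym_-(n)$ be any fixed point of (2). For*

$$u(x,y)=\tfrac12(x,y)^\top Q(x,y)-(x^\top\hat Hx)^2$$

*one has $D^2u(0)=Q$ and $D^2v(0)=\hat H$.*

Case (b) of Theorem 1 also holds under uncertainty and in continuous time. For earlier results in continuous time, see SANTOS [18].

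In the *stochastic model*, $(\theta_t)$ is a process in a compact metric space $\Theta$, with $\theta_0$ given. The set $\Omega\subset\mathbb R^{2n}\times\Theta$ is compact and has convex $\theta$-sections. One maximizes $\mathbb E\sum\beta^tu(x_t,x_{t+1},\theta_t)$ subject to $(x_t,x_{t+1},\theta_t)\in\Omega$, where $x_{t+1}$ is a measurable function of $\theta_0,\dots,\theta_t$. The return is continuous, and concave in $(x,y)$. Finite type refers to derivatives in $(x,y)$, which are required to be jointly continuous in $(x,y,\theta)$.

In the *continuous-time model*, one maximizes $\int_0^\infty\beta^tu(x,\dot x)\,dt$ over Lipschitz arcs with $(x,\dot x)\in\Omega$ almost everywhere. Here $\Omega\subset\mathbb R^{2n}$ is compact and convex, and $u$ is continuous and concave.

**Theorem 5.** *In either model, suppose that an optimal plan from $\bar x_0$ stays, almost everywhere, in a compact subset of the interior of $\Omega$ on which $u$ is of finite type. Then $v$ is twice differentiable at $\bar x_0$, and $h^\top D^2v(\bar x_0)h$ is the supremum of the second variation over bounded variations starting at $h$. The variations are nonanticipative in the first model and Lipschitz in the second.*

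## 4 Proofs

We need two inequalities for convex functions, an envelope result, and two facts about quadratic programs.

### 4.1 Inequalities for convex functions

The first lemma adapts the inequality of GLAESER [10] for nonnegative functions.

**Lemma 6.** *Let $f$ be convex and $C^4$ on the ball $|z|\le2\rho$, with $f(0)=0$, $Df(0)=0$ and $G=D^2f(0)$. Let $L>0$ bound its derivatives of orders two to four. Then, with $c$ depending only on $L$ and $\rho$,*

$$|Gz|^2\le c\,f(z)\qquad(|z|\le\rho).\tag{6}$$

*Moreover,*

$$f(z)\ge\big(\tfrac12-o(1)\big)z^\top Gz\qquad(z\to0).\tag{7}$$

**Proof.** Fix $0<|z|\le\rho$, a unit vector $e$ and $s\in[0,1]$. The function $\alpha(\tau)=z^\top D^2f(sz+\tau e)z$ is nonnegative on $[-\rho,\rho]$, and both $\alpha$ and $|\alpha''|$ are at most $L|z|^2$. Hence

$$|\alpha'(0)|\le\alpha(0)/\tau+\tfrac12L|z|^2\tau\qquad(0<\tau\le\rho).$$

Choose $\tau=\rho\,(\alpha(0)/(L|z|^2))^{1/2}$, or let $\tau\to0$ if $\alpha(0)=0$. This gives

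$$|D^3f(sz)[z,z,e]|\le c|z|\,\big(z^\top D^2f(sz)z\big)^{1/2}.$$

Multiply by $1-s$ and integrate over $[0,1]$. Taylor's formula and the Cauchy–Schwarz inequality yield

$$|Df(z)-Gz|\le c|z|\,f(z)^{1/2}.\tag{8}$$

Also $0\le f(z-Df(z)/L)\le f(z)-|Df(z)|^2/(2L)$. Together with (8), this proves (6).

For (7), write $z=x+y$ with $y\in\ker G$ and $x\perp\ker G$. Expand $f$ at $y$, and apply (8) at $y$:

$$f(z)\ge f(y)-c|x||y|f(y)^{1/2}+\tfrac12x^\top Gx-\tfrac12L|z||x|^2\ge\tfrac12x^\top Gx-O(|z|)\,|x|^2.$$

Since $G$ is positive definite on $(\ker G)^\perp$ and $x^\top Gx=z^\top Gz$, (7) follows. ∎

Define the loss at $w$ by

$$F_w(z)=u(w)+Du(w)z-u(w+z),$$

with $F_w(z)=+\infty$ when $w+z\notin\Omega$. It is convex and nonnegative.

**Lemma 7.** *Under the assumptions of Theorem 1 there is a constant $c$ such that*

$$-z^\top Q_tz\le c\,F_{w_t}(z)\quad\text{for all }t\text{ and }z.\tag{9}$$

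**Proof.** The loss is nondecreasing along rays from $0$, and $\Omega$ is bounded. So it suffices to prove (9) for $|z|\le\rho$, with some $\rho>0$ independent of $t$. In case (c) this follows from (6).

In cases (a) and (b), put $\phi(s)=F_w(se)$, and let $a_j(w,e)$, $j\ge2$, be the Taylor coefficients of $\phi$ at $0$. Fix $w^0\in K$ and a unit vector $e^0$. We claim that there are $m$ and a nondecreasing function $\gamma$, with $\gamma(0+)=0$, such that

$$\Big|\phi(s)-\sum_{j=2}^ma_js^j\Big|\le\gamma(s)\,\nu(s),\qquad\nu(s)=\max_{2\le j\le m}|a_j|s^j,\tag{10}$$

for all $(w,e)$ near $(w^0,e^0)$ and all small $s\ge0$.

In case (b), $\max_{j\le m}|a_j|$ is locally bounded away from zero, and the remainder is uniformly $o(s^m)$. This gives (10).

In case (a), consider the ring of germs of real analytic functions of $(w,e,s)$ at $(w^0,e^0,0)$. It is local and Noetherian, so the ideal $\mathcal I$ generated by all the $a_j$ is generated by $a_2,\dots,a_m$ for some $m$. The germ

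$$s^{-m-1}\Big(\phi(s)-\sum_{j=2}^ma_js^j\Big)$$

belongs to $\mathcal I+(s^l)$ for every $l$. Krull's intersection theorem [7, Corollary 5.4], applied to the quotient by $\mathcal I$, gives $\bigcap_l(\mathcal I+(s^l))=\mathcal I$. The germ is therefore bounded near the point by $c\max_{j\le m}|a_j|$, and (10) holds with $\gamma(s)=cs$.

All norms on the polynomials of degree at most $m$ are equivalent, and $\phi$ is nonnegative and nondecreasing for $s\ge0$. Thus, with $c_m$ depending only on $m$,

$$\nu(r)\le c_m\max_{0\le s\le r}\Big|\sum_{j=2}^ma_js^j\Big|\le c_m\big(\phi(r)+\gamma(r)\nu(r)\big).$$

When $c_m\gamma(r)\le1/2$, we obtain $a_2r^2\le\nu(r)\le2c_m\phi(r)$. This is the desired inequality at $z=re$. Compactness of $K$ and of the unit sphere makes the constants uniform. ∎

### 4.2 A second-order envelope property

Let $(S,\mu)$ be a finite measure space, $Z$ a vector space, and $\pi:Z\to\mathbb R^n$ a linear surjection. To each $\xi\in Z$ is attached, linearly, a measurable function $z^\xi:S\to\mathbb R^d$. Let $F:S\times\mathbb R^d\to[0,\infty]$ be measurable and convex in its second variable, with $F(s,0)=0$. Let $G(s)$ be a measurable family of positive semidefinite matrices. Put

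$$\Phi(\xi)=\int F(s,z^\xi(s))\,d\mu,\qquad E(\xi)=\int (z^\xi)^\top Gz^\xi\,d\mu,\qquad W(h)=\inf_{\pi\xi=h}\Phi(\xi).$$

Assume that $E$ is finite on $Z$. The set

$$Y_h=\{G^{1/2}z^\xi:\pi\xi=h\}\subset L^2(\mu)$$

is a translate of the linear space $Y_0$ by a vector that can be chosen linear in $h$. Projecting this vector on $Y_0^\perp$ shows that

$$\inf_{\pi\xi=h}E(\xi)=h^\top Ph\tag{11}$$

for a positive semidefinite matrix $P$. The closure of $Y_h$ is convex, hence weakly closed. Therefore

$$\|y\|^2\ge h^\top Ph\quad\text{for every weak limit }y\text{ of elements of }Y_h.\tag{12}$$

**Proposition 8.** *Suppose that:*

1. *$\varepsilon^{-2}\Phi(\varepsilon\xi)\to\frac12E(\xi)$ as $\varepsilon\downarrow0$, for each $\xi\in Z$;*
2. *$z^\top G(s)z\le cF(s,z)$ for all $s$ and $z$;*
3. *for each $s$, $F(s,z)\ge(\frac12-o(1))z^\top G(s)z$ as $z\to0$;*
4. *if $\pi\xi^j\to0$ and $\Phi(\xi^j)\to0$, then $z^{\xi^j}\to0$ almost everywhere along a subsequence.*

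*Then $W(h)=\frac12h^\top Ph+o(|h|^2)$.*

**Proof.** Fix $h$. Condition 1 gives $\limsup_{\varepsilon\downarrow0}\varepsilon^{-2}W(\varepsilon h)\le\frac12h^\top Ph$.

Let $\varepsilon_j\downarrow0$ realize the lower limit. Choose $\xi^j$ with $\pi\xi^j=\varepsilon_jh$ and $\Phi(\xi^j)\le W(\varepsilon_jh)+\varepsilon_j^3$. Write $z^j=z^{\xi^j}$ and $y^j=G^{1/2}z^j/\varepsilon_j\in Y_h$. By condition 2, the sequence $y^j$ is bounded in $L^2$. Passing to a subsequence and using condition 4, we may assume that $y^j\rightharpoonup y$ and that $z^j\to0$ almost everywhere.

Fix $\eta\in(0,\frac12)$, and let $S_j$ be the set where $F(s,z^j)\ge(\frac12-\eta)(z^j)^\top Gz^j$. By condition 3, $1_{S_j}\to1$ almost everywhere. Hence $1_{S_j}\zeta\to\zeta$ in norm for every $\zeta\in L^2$, and so $1_{S_j}y^j\rightharpoonup y$. By weak lower semicontinuity of the norm and (12),

$$\liminf_j\varepsilon_j^{-2}\Phi(\xi^j)\ge(\tfrac12-\eta)\liminf_j\|1_{S_j}y^j\|^2\ge(\tfrac12-\eta)h^\top Ph.$$

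Thus the convex functions $h\mapsto\varepsilon^{-2}W(\varepsilon h)$ converge pointwise to $\frac12h^\top Ph$. They are eventually finite on any given simplex. Pointwise convergence of finite convex functions on an open convex set is locally uniform [16, Theorem 10.8]. Uniform convergence on the unit sphere is the assertion. ∎

### 4.3 Quadratic programs

Here $Q_t=Q$ for all $t$. A concave quadratic function that is bounded above attains its maximum. So, given a fixed point $\hat H\in Sym_-(n)$ of $T$ and $h\in\mathbb R^n$, there is a sequence $\xi$ with $\xi_0=h$ and

$$h^\top\hat Hh=\sum_{t<N}\beta^tz_t^\top Qz_t+\beta^N\xi_N^\top\hat H\xi_N\quad\text{for all }N.\tag{13}$$

For an arbitrary sequence starting at $h$, (13) holds with $\ge$. If $h\in\ker\hat H$, the sequence in (13) stays in $\ker\hat H$ and has $z_t\in\ker Q$. In particular, $\ker\hat H\subset N_Q$.

Call a vector space $Z$ of sequences *admissible* if $J$ is finite on $Z$, and a sequence belongs to $Z$ exactly when its shift $(\xi_1,\xi_2,\dots)$ does. By (11),

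$$h^\top H_Zh=\sup\{J(\xi):\xi\in Z,\ \xi_0=h\}$$

defines a matrix $H_Z\in Sym_-(n)$. Separating the first period shows that $TH_Z=H_Z$.

The next lemma takes the place of the contraction theorem [15, Theorem 8]. We do not use that theorem, because its hypotheses as printed are also satisfied by the identity map.

**Lemma 9.** *If $Z$ is admissible and $\hat H\in Sym_-(n)$ is a fixed point of $T$ with $\ker\hat H\subset\ker H_Z$, then $\hat H\le H_Z$.*

**Proof.** The inclusion of kernels gives $H_Z\ge c\hat H$ for some $c$. Take $\xi$ as in (13). Both terms on the right of (13) are nonpositive, so $J(\xi)\ge h^\top\hat Hh$ and $\beta^N\xi_N^\top H_Z\xi_N\ge c\,h^\top\hat Hh$.

There are therefore sequences $\xi^N\in Z$ that agree with $\xi$ up to date $N$ and satisfy $J(\xi^N)\ge(1+c)h^\top\hat Hh-1$. Use Section 4.2 with $G=-Q$ and $\mu\{t\}=\beta^t$. The images of the $\xi^N$ in $Y_h$ are bounded and converge coordinatewise, hence weakly, to $(G^{1/2}z_t)_t$. By (12), $J(\xi)\le h^\top H_Zh$. ∎

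**Lemma 10.** *Let $U$ be a complex square matrix. The infimum of $\sum\beta^t|\xi_{t+1}-U\xi_t|^2$ over finitely supported sequences with $\xi_0=h$ vanishes for every $h$ if and only if the spectral radius of $U$ is at most $\beta^{-1/2}$.*

**Proof.** Suppose $p^*U=\lambda p^*$ with $p\ne0$ and $|\lambda|>\beta^{-1/2}$. Then

$$p^*h=-\sum_t\lambda^{-t-1}p^*(\xi_{t+1}-U\xi_t),$$

and the Cauchy–Schwarz inequality shows that the infimum is positive for $h=p$.

Now suppose the spectral radius is at most $\beta^{-1/2}$. Let $(p_t)$ be the element of least weighted norm in the closure of the affine set of sequences $(\xi_{t+1}-U\xi_t)_t$. Orthogonality to variations at a single date $t\ge1$ gives $p_{t-1}=\beta U^*p_t$. Thus $r_t=\beta^{t/2}p_t$ tends to zero and satisfies $r_{t-1}=\beta^{1/2}U^*r_t$.

Each $r_t$ lies in the range of every power of $U^*$. On the intersection of these ranges, $\beta^{1/2}U^*$ is invertible, and all eigenvalues of its inverse have modulus at least one. No nonzero orbit of such a matrix tends to zero. Hence $p_t=0$ for all $t$. ∎

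### 4.4 Proofs of theorems

**Proof of Theorem 1.** Let $S=\{0,1,\dots\}$ and $\mu\{t\}=\beta^t$. Let $Z$ be the space of bounded sequences, with $\pi\xi=\xi_0$ and $z^\xi(t)=z_t$. Put $F(t,\cdot)=F_{w_t}$ and $G(t)=-Q_t$, so that $E=-J$.

Consider the linear functional $\Lambda(\xi)=\sum\beta^tDu(w_t)z_t$. It vanishes when $\xi_0=0$, because $\bar x\pm\varepsilon\xi$ is then feasible from $\bar x_0$ for small $\varepsilon$. Hence $\Lambda(\xi)=\Lambda(\xi_0,0,0,\dots)=D_1u(w_0)\xi_0$. Every feasible path has the form $\bar x+\xi$ with $\xi\in Z$, and its value is $v(\bar x_0)+\Lambda(\xi)-\Phi(\xi)$. Consequently

$$v(\bar x_0+h)=v(\bar x_0)+D_1u(w_0)h-W(h).\tag{14}$$

*Uniqueness.* Suppose $\bar x+\xi$ is another optimal path from $\bar x_0$. Then $F(t,sz_t)=0$ for all $t$ and all $s\in[0,1]$. In case (b) this contradicts finite type.

In case (a), the numbers $s\ge0$ for which $\bar x+s\xi$ is optimal form a compact interval $[0,s^*]$. By (I), the path $\bar x+s\xi$ remains interior for $s$ slightly larger than $s^*$. Each function $s\mapsto F(t,sz_t)$ is analytic and vanishes on $[0,1]$, so it still vanishes there. This contradicts the definition of $s^*$.

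*The conditions of Proposition 8.* Condition 1 is Taylor's formula, which is uniform on $K$. Condition 2 is Lemma 7. Condition 3 is (7), except in case (b) with $m=2$, where $G(t)$ is nonsingular and Taylor's formula suffices.

For condition 4, use the compactness of $\Omega$ to extract a coordinatewise limit of the feasible paths $\bar x+\xi^j$. The limit starts at $\bar x_0$ and has zero loss in each period. It is thus optimal, and equals $\bar x$.

Proposition 8 and (14) now give (4). The tail of $\bar x$ is the unique optimal path from $\bar x_t$, so the same argument applies at $\bar x_t$. This proves (i).

For (ii), separating the first period in (4) gives

$$h^\top H_th=\max_\eta\big[(h,\eta)^\top Q_t(h,\eta)+\beta\eta^\top H_{t+1}\eta\big],$$

which is (5). Truncating a bounded sequence at date $N$ changes $J$ by $O(\beta^N)$, so finitely supported sequences suffice in (4). If $(\tilde H_t)$ is any solution of (5) in $Sym_-(n)$, iteration gives $h^\top\tilde H_0h\ge J(\xi)$ for every such sequence with $\xi_0=h$. Hence $\tilde H_0\ge H_0$, and likewise at every date.

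For (iii), condition 4 shows that $y\to\bar x_1$ as $h\to0$. For small $h$ the choice is interior, so $-D_2u(\bar x_0+h,y)\in\beta\,\partial v(y)$. By (3) at $\bar x_1$,

$$B_0^\top h+(C_0+\beta H_1)(y-\bar x_1)=o(|h|+|y-\bar x_1|),$$

and (iii) follows. ∎

**Proof of Theorem 2.** The first assertion follows from case (c) of Theorem 1. We have $H_*=H_Z$ when $Z$ is the space of finitely supported sequences, and $H^*=H_Z$ when $Z$ is the space of all sequences with finite $J$. By (13), every fixed point is at most $H^*$. Thus (i) and (ii) are equivalent.

Clearly $N_Q\subset\ker H^*$, so $\ker H^*=N_Q$. By Lemma 9, (i) holds exactly when $\ker H_*=N_Q$.

Write $(-Q)^{1/2}=[V_1,V_2]$. The matrix in (iii) has the same rank as $V_1+\lambda V_2$. The space $N_Q$ consists of the initial points of solutions of $V_1\xi_t+V_2\xi_{t+1}=0$. Its subspace $\ker H_*$ consists of the points from which finitely supported sequences make $\sum\beta^t|V_1\xi_t+V_2\xi_{t+1}|^2$ arbitrarily small.

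Equality of these two spaces is unaffected by complexification, and by multiplying the pencil $V_1+\lambda V_2$ on either side by constant invertible matrices. By Kronecker's theorem [9, Chapter XII], we may assume that the pencil is a direct sum of blocks of four kinds. Both spaces split accordingly. We describe each block by its homogeneous equations.

- $\xi^i_{t+1}=\xi^{i+1}_t$ for $1\le i\le l$, with $l+1$ unknowns. Every initial point can be brought to zero without loss, so both spaces are full.
- $\xi^1_{t+1}=0$, $\xi^i_{t+1}=\xi^{i-1}_t$ for $2\le i\le l$, and $\xi^l_t=0$. Both spaces are zero.
- $\xi_t=U\xi_{t+1}$ with $U$ nilpotent. Both spaces are zero.
- $\xi_{t+1}=U\xi_t$ with $U$ a Jordan block. Here $N_Q$ is full. By Lemma 10, $\ker H_*$ is full exactly when the eigenvalue has modulus at most $\beta^{-1/2}$.

The rank of the pencil drops precisely at the eigenvalues of blocks of the last kind. Hence (i) is equivalent to (iii).

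Finally, let $U=-(C+\beta H_*)^{-1}B^\top$. For finitely supported $\xi$ with $\xi_0=h$, completing squares gives

$$J(\xi)=h^\top H_*h+\sum_t\beta^t(\xi_{t+1}-U\xi_t)^\top(C+\beta H_*)(\xi_{t+1}-U\xi_t).$$

The supremum of the last sum is therefore zero, and Lemma 10 bounds the spectral radius of $U$. ∎

**Proof of Theorem 4.** (i) Put $\ell=\sup u-u\ge0$. Suppose $\ell$ is affine on a segment, or bounded on a half-line. Being a nonnegative polynomial, it is then constant on the whole line, and by convexity it is constant on every parallel line. The directions of such lines form a subspace $\mathcal L$. Let $\Pi$ be the orthogonal projection on $\mathcal L^\perp$. Then $\ell=\ell\circ\Pi$, and on $\mathcal L^\perp$ the function $\ell$ is strictly convex with compact sublevel sets.

Take a maximizing sequence of paths from $\bar x_0$. Along a subsequence, $\Pi(x_t,x_{t+1})$ converges to some $\zeta_t$ for each $t$. For each $N$, the linear system

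$$x_0=\bar x_0,\qquad\Pi(x_t,x_{t+1})=\zeta_t\quad(t<N)$$

is solvable, since the image of an affine map in finite dimension is closed. For fixed $i$, the projections of these solution sets on the first $i$ dates form a decreasing sequence of nonempty affine spaces, which must stabilize. The stable space for $i+1$ projects onto the stable space for $i$. So there is an infinite solution $\bar x$, and it is optimal by Fatou's lemma.

Let $Z=\{\xi:\sum\beta^t\ell(z_t)<\infty\}$. For $\xi,\tilde\xi\in Z$, the polynomial $s\mapsto\ell((1-s)z_t+s\tilde z_t)$ lies between $0$ and $\ell(z_t)+\ell(\tilde z_t)$ on $[0,1]$. Its coefficients are thus at most $c(\ell(z_t)+\ell(\tilde z_t))$ in absolute value, and can be summed against $\beta^t$. Hence $Z$ contains the line through any two of its points. As $0\in Z$, it is a vector space. On each line in $Z$ the objective is a polynomial whose coefficients are obtained term by term.

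In particular, $\Lambda$ and $J$ are finite on $Z$, and optimality gives $\Lambda(\xi)=0$ when $\xi_0=0$. So (14) holds with this $Z$.

Apply Proposition 8 on $\mathcal L^\perp$, with $z^\xi(t)=\Pi z_t$. Condition 1 follows from the polynomial expansion. Condition 2 follows from equivalence of norms, applied to the nondecreasing polynomial $s\mapsto F(t,sz)$ on $[0,1]$. Condition 3 is (7). Condition 4 holds because $F(t,\cdot)$ is convex on $\mathcal L^\perp$ and vanishes only at $0$. This proves (i).

(ii) The return is concave and nonpositive, and the zero path is optimal from $0$. By (i), $D^2v(0)=H_Z$ for the admissible space

$$Z=\Big\{\xi:\ J(\xi)>-\infty,\ \sum\beta^t(\xi_t^\top\hat H\xi_t)^2<\infty\Big\}.$$

For $\xi\in Z$ we have $\beta^N\xi_N^\top\hat H\xi_N\to0$. The inequality form of (13) then gives $H_Z\le\hat H$. If $h\in\ker\hat H$, the sequence in (13) belongs to $Z$ and has $J=0$. So $\ker\hat H\subset\ker H_Z$, and Lemma 9 gives $\hat H\le H_Z$. ∎

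**Proof of Theorem 5.** In the stochastic model, let $S$ be the product of the set of dates and the probability space, with weight $\beta^t$ on date $t$. In continuous time, let $S=[0,\infty)$, $d\mu=\beta^tdt$ and $z^\xi=(\xi,\dot\xi)$. Let $Z$ be the space of variations in the statement. Define $F$ and $G$ along the optimal plan as before.

The first variation is linear on $Z$ and vanishes on variations that start at zero. It is thus a linear function of the initial point, and we obtain (14) with this linear term. Conditions 1 and 3 hold as in Theorem 1. The proof of Lemma 7 in case (b) is unchanged by a compact parameter, and gives condition 2.

If $\Phi(\xi^j)\to0$, then $F(s,z^{\xi^j}(s))\to0$ almost everywhere along a subsequence. By finite type, the convex function $F(s,\cdot)$ vanishes only at $0$. This gives condition 4, and Proposition 8 applies. ∎

### 4.5 The counterexamples

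Both examples build on the construction of BOLDRIN AND MONTRUCCHIO [6]. The state is $(p,x)\in X=[-2,2]^d\times[-R,R]^d$, and its successor is $(q,y)$. We take

$$-u=M\big[\,|q-\varphi(p)|^2+L|p|^2-\beta L|q|^2\,\big]+f(p,x,y).\tag{15}$$

Here $\varphi$ is a smooth map of $[-2,2]^d$ into $[-\frac32,\frac32]^d$, and $f$ is smooth, with $f\ge0$ and $f(p,0,0)=0$.

Set $k=2L$ and $\beta=1/k$. For large $L\ge8$, the Hessian of the bracket in $(p,q)$ is uniformly positive definite. We fix $L$ first, then $R$, and finally $M\ge1$.

The terms containing $L$ telescope. Hence $v(p,x)=-ML|p|^2-\Delta(p,x)$, where

$$\Delta(p_0,x_0)=\min\sum_tk^{-t}\big[M|p_{t+1}-\varphi(p_t)|^2+f(p_t,x_t,x_{t+1})\big].$$

We have $\Delta\ge0$ and $\Delta(p,0)=0$. Comparison with the choice $(\varphi(p),0)$ shows that every optimal choice satisfies

$$M|q-\varphi(p)|^2+f(p,x,y)\le f(p,x,0).\tag{16}$$

For large $M$ this forces $|q-\varphi(p)|\le\frac14$. In each example, (16) will also keep $y$ away from the boundary. Then (I) holds at every interior state, and by [3] the gradient of $v$ equals $D_1u$ evaluated at the state and its optimal successor. So $v$ is twice differentiable wherever $g$ is differentiable, and $v$ is $C^2$ if $g$ is $C^1$.

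**Proof of Theorem 3(i).** Take $d=1$, $R=3k+1$, and

$$\varphi(p)=\tfrac14(5p-p^3),\qquad a(p)=k(1-p^2),\qquad f=(y-a(p)x)^2+(x^2+y^2)^2.$$

Put $r^2=x^2+y^2$. The second derivative of $f$ in the direction $(\sigma,\xi,\eta)$ is at least

$$4r^2(\xi^2+\eta^2)-cr|\sigma\xi|-c\sigma^2\ge2r^2(\xi^2+\eta^2)-c\sigma^2.$$

On a segment along which $(x,y)$ varies, $r$ vanishes at most once. So $u$ is strictly concave for large $M$. Its Hessian in $(q,y)$ is diagonal and negative definite.

Inequality (16) gives $2x^2y^2+y^4\le a(p)^2x^2$, whence $|y|\le|a(p)|\le3k$. Theorem 1 therefore applies at every interior state.

The optimal path from $(p,0)$ is $(p_t,0)$, with $p_t=\varphi^t(p)$. Formula (4) gives

$$v_{xx}(p,0)=-2\inf\Big\{\sum_tk^{-t}(\xi_{t+1}-a(p_t)\xi_t)^2:\ \xi_0=1,\ \xi\text{ bounded}\Big\}.$$

If $0<p<1$, then $p_t\uparrow1$ and $a(p_t)\to0$. The solution of $\xi_{t+1}=a(p_t)\xi_t$ is bounded, so $v_{xx}(p,0)=0$.

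If $p=0$, every bounded sequence with $\xi_0=1$ satisfies $\sum k^{-t-1}(\xi_{t+1}-k\xi_t)=-1$. By the Cauchy–Schwarz inequality the infimum is at least $k^2-k$, and the constant sequence attains this value. Hence $v_{xx}(0,0)=-2(k^2-k)$, and $D^2v$ is discontinuous at the origin. ∎

**Proof of Theorem 3(ii).** We build a problem in which a growing disturbance can be removed at rare dates. Removal will be cheap, relative to the square of the disturbance, only if the disturbance has the right size at one of those dates.

*The return.* Take $d=2$, $p=(s,b)$ and

$$\varphi(s,b)=\big(s/\sqrt{1+s^2},\ \sin\pi b\big).$$

Let $\chi=\sin^2\alpha$, where $\alpha(b)$ is smooth, equals $0$ for $b\le0.6$, and equals $\pi/2$ for $b\ge0.75$. Define $\omega$ by $\omega(0)=\omega'(0)=0$ and $\omega''(\zeta)=\zeta^2e^{-1/\zeta^2}$. This function is $C^\infty$ and strictly convex. It grows like $\zeta^4/12$, and $\omega(\zeta)\le e^{-1/\zeta^2}$ for $|\zeta|\le1$.

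For $s\ne0$, put

$$\kappa(s)=s^{-8}k^{-1/s^2},\qquad r(s)=s^{12},\qquad\psi(s,\zeta)=\kappa r\big(\sqrt{r^2+\zeta^2}-r\big),$$

and let $\psi(0,\zeta)=0$. Then

$$\tfrac13\kappa\min(\zeta^2,r|\zeta|)\le\psi\le\kappa r|\zeta|.\tag{17}$$

In (15) we take

$$f=(y_1-kx_1-x_2)^2+(1-\chi(b))(y_2-k^3x_2)^2+\chi(b)y_2^2+\psi(s,x_2)+\sum_{i=1}^2\big(\omega(x_i)+\omega(y_i)\big).$$

By (16), $\omega(y_1)+\omega(y_2)\le cR^2$ with $c$ independent of $R$. So $|y_i|\le R-1$ once $R$ is large.

On bounded sets, each derivative of $\psi$ is $O(|s|^{-l}k^{-1/s^2})$ for some $l$. Thus $\psi$ is $C^\infty$. Also

$$\psi_{\zeta\zeta}=\kappa r^3(r^2+\zeta^2)^{-3/2}\ge c\,s^{28}k^{-1/s^2},$$

so $\psi_{s\zeta}^2\le c\,\psi_{\zeta\zeta}$. Consequently the second derivative of $\psi$, in a direction with $p$-component $\sigma$, is at least $-c|\sigma|^2$.

The same bound holds for the two terms containing $\chi$. Each has the form $\gamma(b)^2\zeta^2$, with $\gamma$ smooth and $\zeta$ linear in $(x,y)$. Its second derivative in a direction that changes $\zeta$ at rate $\eta$ is at least $2\gamma^2\eta^2-c|\gamma\eta||\sigma|-c|\sigma|^2$.

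For large $M$, the bracket in (15) absorbs these bounds, and the terms in $\omega$ make $u$ strictly concave. The Hessian of $u$ in $(q,y)$ is diagonal and negative definite.

*The reference path.* The map $b\mapsto\sin\pi b$ sends $[0,\frac12]$ onto $[0,1]$, and sends $[\frac34,1]$ onto a set containing $[0,\frac12]$. By a nested intersection of compact sets, it has an orbit with $\bar b_t\in[\frac34,1]$ for $t\in\{10,10^2,10^3,\dots\}$ and $\bar b_t\in[0,\frac12]$ at all other dates.

Take $\bar s_0=1$. Then $\bar s_t=(t+1)^{-1/2}$, and

$$\kappa_t:=\kappa(\bar s_t)=(t+1)^4k^{-t-1},\qquad r_t:=r(\bar s_t)=(t+1)^{-6}.$$

Write $\delta(\varepsilon)=\Delta(\bar p_0,(\varepsilon,0))$. Since $\delta\ge0$ and $\delta(0)=0$, it suffices to show that $\delta(\varepsilon)/\varepsilon^2$ has no limit as $\varepsilon\downarrow0$. Below, $\tau=10^j$, $N=\tau+1$ and $j\to\infty$.

*First sequence: $\varepsilon=k^{-N}/N$.* Keep $p_t=\bar p_t$. Put $x_{2,t}=-\lambda k^{-3(\tau-t)}$ for $\tau/2\le t\le\tau$, and $x_{2,t}=0$ at other dates. Let $x_{1,0}=\varepsilon$ and $x_{1,t+1}=kx_{1,t}+x_{2,t}$. Then

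$$x_{1,N}=\frac1N-\lambda\sum_{t=\tau/2}^{\tau}k^{-2(\tau-t)},$$

which vanishes for some $\lambda\in(0,1/N]$. With this $\lambda$, we have $x_t=0$ from date $N$ on, and all coordinates of $x_t$ are at most $1/N$ in absolute value.

The terms in $\omega$ contribute $O(e^{-N^2})$. The three squares in $f$ vanish except at date $\tau/2-1$, where they contribute at most $N^{-2}k^{-3\tau}$. By (17), the terms in $\psi$ contribute at most

$$\sum_{t=\tau/2}^{\tau}k^{-t}\kappa_tr_t\,\lambda k^{-3(\tau-t)}=O(N^{-3}k^{-2N}).$$

All three contributions are $o(\varepsilon^2)$. Hence $\delta(\varepsilon)/\varepsilon^2\to0$ along this sequence.

*Second sequence: $\varepsilon=k^{-2N}$.* Suppose that $\delta(\varepsilon)\le\varepsilon^2/16$ for arbitrarily large $j$, and consider the optimal path. Its undiscounted loss at date $t$ is at most $k^t\varepsilon^2/16$. The Lipschitz constant of $\varphi$ is $\pi\le k^{1/2}$, so

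$$|p_t-\bar p_t|\le t\varepsilon k^{t/2}\le3Nk^{-N/2}\qquad(t\le3N).$$

The derivatives of $\log\kappa$ and $\log r$ are $O(|s|^{-3})$. For large $j$ we therefore have $\kappa(s_t)\ge\kappa_t/2$ and $r(s_t)\ge r_t/2$ when $t<N$. We also have $\chi(b_t)=0$ when $N\le t<3N$.

For $t<N$, inequality (17) and $k\ge16$ give

$$\min\big(x_{2,t}^2,\ r_t|x_{2,t}|\big)\le\tfrac1{16}\varepsilon^2k^{2t+2}(t+1)^{-4}.$$

The right side is at most $k^{-2N}$, which is less than $r_t^2$ for large $j$. So the minimum is $x_{2,t}^2$, and

$$|x_{2,t}|\le\tfrac14\varepsilon k^{t+1}(t+1)^{-2}.$$

In addition, $|x_{1,t+1}-kx_{1,t}-x_{2,t}|\le\frac14\varepsilon k^{t/2}$. It follows that

$$k^{-N}x_{1,N}\ge\varepsilon-\frac\varepsilon4\sum_{t\ge0}\big[(t+1)^{-2}+k^{-1-t/2}\big]\ge\frac\varepsilon2.\tag{18}$$

For $N\le t<3N$, on the other hand,

$$x_{t+1}=Ux_t+e_t,\qquad U=\begin{bmatrix}k&1\\0&k^3\end{bmatrix},\qquad|e_t|\le\varepsilon k^{t/2}.$$

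Since $\|U^{-i}\|\le2k^{-i}$ and $x_{3N}$ is bounded, solving backwards gives

$$k^{-N}|x_N|\le2k^{-3N}|x_{3N}|+2\varepsilon\sum_{t\ge N}k^{-1-t/2}=o(\varepsilon).$$

This contradicts (18). So $\delta(\varepsilon)/\varepsilon^2>1/16$ for all large $j$ along the second sequence, and $v$ is not twice differentiable at $(\bar p_0,0)$. ∎
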